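# On the Memory of Conclusive Update

Claude

*Autonomous unpublished manuscript*

A learner who finitely identifies a language answers only once, and only after the data have eliminated every other language under consideration. A sample with that much eliminative power is a *definite finite tell-tale set* (DFTT; Lange & Zeugmann, 1992; Mukouchi, 1992), the counterpart of a teaching set (Goldman & Kearns, 1995). However, having received a DFTT is not the same as knowing that one has received it. A learner with bounded memory must discard most of what it reads, and may then have to wait for the evidence to come again.

Gierasimczuk (2010, Chapter 6; see also Gierasimczuk & de Jongh, 2013) studied the *fastest learner*, which answers as soon as the data contain a DFTT, and the *preset learner*, which is supplied with DFTTs in advance. She also remarked that DFTTs of minimal size should help when the resource to be saved is memory rather than time. In this paper we determine how the two resources are related. For an arbitrary finite class of finite languages we ask:

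1. how many random examples a learner with $s$ bits of memory needs in order to become certain;
2. whether, for a given amount of memory, one learner is fastest on all languages of the class;
3. how much memory is needed to become certain of a given language on every text.

We answer all three questions up to polylogarithmic factors. The answer to the first is a combinatorial quantity. Divide the rivals of the language into groups. For each group, take the expected time until the data contain about $s$ examples that together eliminate it. Add these times, and minimize over all divisions. No use of memory does substantially better. Conversely, a single learner attains this bound on every language of the class, which answers the second question. The answer to the third is the cardinality of a minimal-size DFTT.

The closest earlier result is due to Raz & Zhan (2020). They showed that a zero-error computation with $s$ bits needs $\Omega(n^2/(s+\log n))$ random draws to be sure of having seen each of $n$ coupons, and derived a lower bound for Boolean functions in terms of sensitivity. Dinur (2023) studied their model with bounded error. In our terms, coupon collecting is one particular class of languages. We obtain matching upper and lower bounds for every class.

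For learners that may err, Raz (2016) and Garg, Raz & Tal (2018) proved memory lower bounds that reach the length of a hypothesis times the length of an example. Gonen, Lovett & Moshkovitz (2020) asked for a combinatorial characterization of bounded-memory learning and obtained one in a certain range of parameters. We will see that certainty behaves differently: the memory it requires can be any polynomial in those two lengths. Bounded memory has also been studied for reliable learning with queries (Hopkins et al., 2021) and for identification and generation in the limit (Flammarion et al., 2026; Kleinberg et al., 2026). Our proofs do not depend on these results.

We proceed as follows. Section 1 gives the definitions and states the characterization. Section 2 expresses it in terms of eliminative power. Sections 3 and 4 prove its two directions. In Section 5 we compute the trade-off for an explicit class and separate certainty from belief. Section 6 treats arbitrary texts.

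## 1 Basic Definitions and Characterization

Let $U$ be a finite set and let $\mathcal C=\{S_1,\dots,S_m\}$, $m\ge2$, be a class of subsets of $U$, none of which is contained in another. For finite classes this condition is equivalent to finite identifiability. Every $x\in U$ has a positive integer weight $w(x)$, and $N$ is the total weight of $U$. The reader may take all weights to be $1$.

A *text* for $S_i$ is an infinite sequence whose set of entries is $S_i$. In the *random text* for $S_i$ the entries are drawn independently from $S_i$ with probabilities $\mu_i(x)=w(x)/w(S_i)$. Labelled examples are a special case, obtained by identifying a function with its graph.

For a function $y$ we write $y(A)=\sum_{x\in A}y(x)$, and $\mu_i[y]$ for its expectation under $\mu_i$. The symbol $\log$ denotes the binary logarithm. We put
$$\lambda=\log(mN),\qquad \ell=\ln(4m).$$
With unit weights, $\lambda$ is the length of one hypothesis plus the length of one example. All constants in $O(\cdot)$ are absolute.

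The *rivals* of $i$ are the indices $j\neq i$. Following Gierasimczuk (2010), the *eliminative power* of $x$ is $El(x)=\{j\mid x\notin S_j\}$, and $El(D)=\bigcup_{x\in D}El(x)$.

**Definition 1.1.** *Let $B$ be a set of rivals of $i$. A set $D\subseteq S_i$ is a* DFTT of $S_i$ against $B$ *if $B\subseteq El(D)$. If $B$ consists of all rivals, we simply call $D$ a DFTT of $S_i$.*

**Definition 1.2.** *A* learner with $s$ bits *has at most $2^s$ states, one of them initial. On reading an example it moves to a new state. The move may be randomized, and may depend on the current state, the example, and the number of examples read so far. For each $i$ there may be an* answer state*, which is never left; entering it means answering $i$.*

1. *The learner is* conclusive *if for no $j$ and no finite sequence of elements of $S_j$ can it give an answer different from $j$.*
2. *Its* expected time on $S_i$ *is the expected number of examples it reads from the random text for $S_i$ until it answers.*
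3. *It is an* automaton *if its moves are deterministic and do not depend on the number of examples read.*

As is usual for branching programs, only the state counts as memory, and the transition table is free. A conclusive learner is allowed to have infinite expected time on some languages. Our lower bound therefore applies even to learners designed for one language only.

We now define the combinatorial quantity.

**Definition 1.3.** *Let $k\geq1$ and let $B$ be a nonempty set of rivals of $i$. By $t_k(i,B)$ we denote the expected length of the shortest initial segment of the random text for $S_i$ that contains a DFTT against $B$ with at most $k$ elements. It is $\infty$ if no such DFTT exists. A* plan *for $i$ is a partition of its rivals into nonempty* groups*. We set*
$$\tau_k(i)=\min_{\mathcal P}\ \sum_{B\in\mathcal P}t_k(i,B),$$
*where $\mathcal P$ ranges over the plans for $i$.*

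The value $t_k(i,B)$ does not increase when $k$ grows or $B$ shrinks. Thus allowing the groups to overlap would not change $\tau_k(i)$. For $k\ge m$ one group is optimal, and $\tau_k(i)$ is the expected time of the fastest learner. At the other extreme, we can assign to every rival one element of $S_i$ that eliminates it, and group the rivals accordingly. This gives at most $N$ groups, each with $t_1(i,B)\le N$. Hence
$$1\le\tau_k(i)\le N^2. \tag{1}$$

**Example 1.4.** Let $S_1=\{1,\dots,n\}$ and $S_{j+1}=(S_1-\{j\})\cup\{n+j\}$ for $1\le j\le n$, with unit weights. Becoming certain of $S_1$ means collecting $n$ coupons. A group of $b\le k$ rivals costs $n(1+\frac12+\dots+\frac1b)$, and a larger group has infinite cost. If $k$ divides $n$, then $\tau_k(1)=\frac{n^2}{k}(1+\frac12+\dots+\frac1k)$.

Our main result is the following.

**Theorem 1.5.** *There is an absolute constant $c$ such that, for every class $\mathcal C$ and all weights:*

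1. *If a conclusive learner with $s$ bits has expected time $T_0$ on $S_i$, then*
$$\tau_k(i)\le c\lambda^5\,T_0\qquad\text{for every } k\ge c\lambda^2(s+\lambda).$$
2. *For every $k\geq 1$ there is a conclusive automaton with at most $c\lambda^3k$ bits whose expected time on every $S_i$ is at most $c\lambda^2\,\tau_k(i)$.*

In other words, up to powers of $\lambda$ in time and memory, the best expected time on $S_i$ with $s$ bits is $\tau_s(i)$.

## 2 Eliminative Power and Plans

A learner that can store about $k$ examples should spend its memory on examples that eliminate at least about a $1/k$ share of the group it is working on. We measure eliminative power accordingly.

**Definition 2.1.** *Fix $k$. The* gain *of $x\in U$ against a nonempty set of indices $R$ is*
$$g_R(x)=\begin{cases}|El(x)\cap R|/|R| & \text{if this ratio is at least } 1/(2k),\\ 0&\text{otherwise.}\end{cases}$$
*We also set $g_\emptyset=0$.*

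**Lemma 2.2.** *If $B$ is a set of rivals of $i$ and $\emptyset\ne R\subseteq B$, then $\mu_i[g_R]\ge 1/(2t_k(i,B))$.*

*Proof.* We may assume that $t_k(i,B)$ is finite. Let $X_1,X_2,\dots$ be the random text, and let $\sigma$ be the first time at which it contains a DFTT $D$ against $B$ with $|D|\le k$. The ratios $|El(x)\cap R|/|R|$ for $x\in D$ sum to at least $1$. Those below $1/(2k)$ contribute at most $1/2$. Thus $\sum_{t\le\sigma}g_R(X_t)\ge1/2$. By Wald's identity, the expectation of this sum is $t_k(i,B)\,\mu_i[g_R]$. □

The next lemma goes in the opposite direction. It is the standard randomized rounding of a fractional cover, carried out on the text.

**Lemma 2.3.** *Let $B$ be a nonempty set of rivals of $i$. Suppose that $y:S_i\to[0,\infty)$ satisfies*
$$y(x)\le a\mu_i(x)\ \text{ for all }x,\qquad y(S_i)\le b,\qquad y(S_i-S_j)\ge1\ \text{ for all }j\in B.$$
*Then $t_k(i,B)\le4a\ell$ for every $k\ge8b\ell$.*

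*Proof.* Note that $a\ge1$. Read a block of $M=\lceil a\ell\rceil\le2a\ell$ examples, and independently mark each example $x$ with probability $y(x)/(a\mu_i(x))$.

A given $j\in B$ survives all marked examples with probability at most $(1-1/a)^M\le1/(4m)$. The expected number of marked examples is at most $Mb/a\le2b\ell$, so their number exceeds $k$ with probability at most $1/4$. With probability at least $1/2$, the block therefore contains a DFTT against $B$ with at most $k$ elements. Successive blocks are independent, and hence $t_k(i,B)\le2M$. □

These lemmas give a formula for $\tau_k$ that mentions neither plans nor waiting times. For a set $B$ of rivals of $i$, let
$$\rho_k(i,B)=|B|\,\mu_i[g_B].$$
This is the expected number of members of $B$ eliminated by one example, counting only examples of positive gain. Define
$$\eta_k(i)=\max_{V}\ \min_{\emptyset\neq B\subseteq V}\ \frac{|V|}{\rho_k(i,B)},$$
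where $V$ ranges over the nonempty sets of rivals and division by zero gives $\infty$. This quantity is finite, because singletons have positive $\rho_k$.

**Theorem 2.4.** *For all $i$ and $k$ we have $\tau_k(i)\ge\eta_k(i)/2$. Moreover, $\tau_{k'}(i)=O(\lambda^3\eta_k(i))$ for every $k'\ge32k\ell$.*

*Proof.* Take an optimal plan and a nonempty set $V$ of rivals. By Lemma 2.2, each group $B$ that meets $V$ satisfies
$$|V\cap B|\le2\,t_k(i,B)\,\rho_k(i,V\cap B).$$
Summing over the groups gives $|V|\le2\tau_k(i)\max_{R\subseteq V}\rho_k(i,R)$. This proves the first claim.

For the second claim we may assume $k\le m$, since the gains are the same for all $k\ge m$. Let $V$ be a nonempty set of rivals. Choose $B\subseteq V$ with $\rho:=\rho_k(i,B)\ge|V|/\eta_k(i)$. Put $A=\{x\in S_i\mid g_B(x)>0\}$ and $a_j=\mu_i(A-S_j)$. Then
$$\sum_{j\in B}a_j=\rho\ge\frac{|B|\,\mu_i(A)}{2k}.$$
The terms smaller than $\mu_i(A)/(4k)$ contribute at most $\rho/2$. The remaining terms lie in $O(\lambda)$ intervals $[\beta,2\beta)$ with $\beta\ge\mu_i(A)/(4k)$. For one such interval, the set $B'=\{j\in B\mid a_j\in[\beta,2\beta)\}$ satisfies $\beta|B'|=\Omega(\rho/\lambda)$.

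Apply Lemma 2.3 to the function equal to $\mu_i/\beta$ on $A$ and to $0$ elsewhere, with $a=1/\beta$ and $b=4k$. We obtain
$$t_{k'}(i,B')\le4\ell/\beta=O\big(\lambda^2\eta_k(i)\,|B'|/|V|\big).$$
Start with $V$ equal to the set of all rivals, make $B'$ a group, remove it from $V$, and repeat. The ratios $|B'|/|V|$ sum to at most $1+\ln m$. □

Together with Theorem 1.5, this identifies the only obstacle to fast certainty with small memory. It is a set of rivals that is large in comparison with the rate at which any part of it can be eliminated by examples of positive gain.

## 3 From Learners to Plans

We now prove the first part of Theorem 1.5. The difficulty is that a learner need not store examples at all. It may count, hash, or change its goals in response to the data.

The idea is to observe the learner at every time scale. Its states at the two ends of a time interval can point to only about $s$ of the examples inside the interval. When two intervals are joined, the states may cease to point to some of these examples. We will show that the examples dropped in this way are few, that they are easy to obtain from a fresh text, and that they account for the elimination of every rival.

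### 3.1 Passages and Heavy Examples

Fix a conclusive learner with $s$ bits and expected time $T_0$ on $S_i$. Write $S=S_i$ and $\mu=\mu_i$. By (1) we may assume $T_0<N^2$. The initial state is not an answer state, so $T_0\geq1$ and $s\ge1$. Let $T$ be the power of two with $2T_0\le T<4T_0$, and let $h=1+\log T=O(\lambda)$.

A *run* is the random sequence $Q_0,X_1,Q_1,\dots,X_T,Q_T$ of states and examples on the random text for $S$. The *dyadic intervals* are $(0,T]$, its halves, their halves, and so on down to length one. They form $h$ levels. There are fewer than $2T$ of them, and their lengths sum to $hT$.

A *passage* is a triple $e=(I,u,v)$, where $I=(t_0,t_1]$ is dyadic and the event $\{Q_{t_0}=u,\ Q_{t_1}=v\}$ has positive probability. We use $e$ for this event as well, and put
$$p(e)=\Pr[Q_{t_1}=v\mid Q_{t_0}=u].$$
A run takes exactly one passage $e_I$ over each $I$. Let $e_*$ be the passage over $(0,T]$ from the initial state to the answer state for $i$. By Markov's inequality, $\Pr[e_*]=p(e_*)\ge1/2$.

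The probability of a run is a product of one-step probabilities. This gives the following property.

**(M)** Given a passage over $I$, the part of the run inside $I$ is independent of the part outside $I$.

If $|I|>1$, each possible state $z$ at the midpoint of $I$ splits $e$ into passages $e'_z$ and $e''_z$ over the halves $I'$ and $I''$. Given $e$, the midpoint state has distribution
$$\pi_e(z)=p(e'_z)\,p(e''_z)/p(e).$$

**Definition 3.1.** *An element $x\in S$ is* heavy *for a passage $e$ over $I$ if, given $e$, the expected number of $t\in I$ with $X_t=x$ exceeds $4|I|\mu(x)$. The set of heavy elements is $H_e$.*

The next estimate is in the spirit of presampling arguments (Unruh, 2007): conditioning on a short description can single out only a few of many independent examples.

**Lemma 3.2.** *Let $e$ be a passage over $I$. Given $e$, the expected number of $t\in I$ with $X_t\in H_e$ is at most $2\log(1/p(e))$. Moreover, $H_{e_*}=\emptyset$.*

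*Proof.* Let $e=((t_0,t_1],u,v)$. Let $Z$ be the number in question and $\nu=\mathbb E[Z\mid e]$. By the definition of $H_e$ we have $\nu\ge4|I|\mu(H_e)$. Given only $Q_{t_0}=u$, the examples in $I$ are independent with distribution $\mu$. Jensen's inequality now gives
$$2^\nu\le\mathbb E[2^Z\mid e]\le\frac{(1+\mu(H_e))^{|I|}}{p(e)}\le\frac{\exp(\nu/4)}{p(e)}\le\frac{2^{\nu/2}}{p(e)}.$$
This proves the first claim. Given $e_*$, the expected number of occurrences of $x$ is at most $T\mu(x)/\Pr[e_*]\le2T\mu(x)$, which proves the second. □

### 3.2 Dropped Examples

For a run and a dyadic interval $I$ we define three subsets of $S$:

- the *kept* examples, $K_I=\{X_t\mid t\in I\}\cap H_{e_I}$;
- the *inherited* examples, $P_I=K_{I'}\cup K_{I''}$ if $|I|>1$, and $P_I=\{X_t\}$ if $I=\{t\}$;
- the *dropped* examples, $D_I=P_I-H_{e_I}$.

Observe that $P_I\subseteq K_I\cup D_I$. For a passage $e$ over $I$, let
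$$y_e(x)=\Pr[x\in D_I\mid e].$$
This function depends only on $e$, and not on the examples of a particular run. We will use it in Lemma 2.3.

**Lemma 3.3.** *For every passage $e$ over $I$,*
$$y_e(x)\le4|I|\mu(x)\ \text{ for all }x\in S,\qquad y_e(S)\le2s+2\log(1/p(e)).$$

*Proof.* If $x\in H_e$, then $y_e(x)=0$. Otherwise $y_e(x)$ is at most the conditional expected number of occurrences of $x$ in $I$, and this is at most $4|I|\mu(x)$.

Next, $y_e(S)\le\mathbb E[\,|P_I|\mid e\,]$. For $|I|=1$ this equals $1\le 2s$. For $|I|>1$ we condition on the midpoint state. By (M) and Lemma 3.2,
$$\mathbb E[\,|P_I|\mid e\,]\le2\sum_z\pi_e(z)\log\frac1{p(e'_z)p(e''_z)}=2\sum_z\pi_e(z)\log\frac1{\pi_e(z)}+2\log\frac1{p(e)}.$$
The last sum is the entropy of a distribution on at most $2^s$ states, so it is at most $s$. □

We associate with each passage the set of rivals
$$B_e=\{j\ne i\mid y_e(S-S_j)\ge1/(2h)\}.$$
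The next lemma is the step that depends on the learner never being wrong.

**Lemma 3.4.** *For every rival $j$, with probability at least $1/(4h)$ the run takes a passage $e$ with $j\in B_e$.*

*Proof.* Put $E=S-S_j$. Call a passage $e$ over $I$ *refuting* if, given $e$, with probability one some example in $I$ belongs to $E$.

The passage $e_*$ is refuting. Otherwise the learner could answer $i$ on a sequence of elements of $S_j$.

Suppose that $e$ is refuting, $|I|>1$, and $\pi_e(z)>0$. Then at least one of $e'_z,e''_z$ is refuting. Indeed, if each half could avoid $E$ with positive conditional probability, then by (M) both could do so together. Let $e^z$ be the first of these two passages that is refuting.

For a passage $e$ over $I$ define
$$\varphi(e)=\Pr[K_I\cap E\ne\emptyset\mid e],\qquad\psi(e)=\Pr[D_I\cap E\ne\emptyset\mid e].$$
Then $\psi(e)\le y_e(E)$, and $\varphi(e_*)=0$ by Lemma 3.2. Since $P_I\subseteq K_I\cup D_I$, every refuting passage satisfies
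$$\varphi(e)+\psi(e)\ \ge\ \Pr[P_I\cap E\ne\emptyset\mid e]\ \ge\ \begin{cases}\sum_z\pi_e(z)\,\varphi(e^z)&\text{if }|I|>1,\\ 1&\text{if }|I|=1.\end{cases} \tag{2}$$
The first case uses (M) and the fact that $P_I$ contains the kept examples of both halves.

Now condition the run on $e_*$. Define refuting passages $e_1,\dots,e_h$ of the run by $e_1=e_*$ and $e_{n+1}=e_n^{\,z}$, where $z$ is the state of the run at the midpoint of $e_n$. Specifying $e_1,\dots,e_n$ fixes only the states at the endpoints of their intervals, and none of these endpoints is interior to the interval of $e_n$. By (M), the next midpoint state therefore has distribution $\pi_{e_n}$.

Take expectations in (2) along this sequence and add the $h$ inequalities. The terms with $\varphi$ cancel, leaving
$$\mathbb E\Big[\sum_{n=1}^h\psi(e_n)\ \Big|\ e_*\Big]\ge1.$$
Let $q$ be the conditional probability that $\psi(e_n)\ge1/(2h)$ for some $n$. The sum is at most $h$ on that event and at most $1/2$ outside it. Hence $1\le qh+1/2$, so $q\ge1/(2h)$. On that event $j\in B_{e_n}$ for some $n$. The claim follows because $\Pr[e_*]\ge1/2$. □

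### 3.3 Constructing the Plan

*Proof of Theorem 1.5, part 1.* Call a run *regular* if all its passages satisfy
$$p(e)\ge 2^{-s}/(16hT).$$
For a fixed interval and a fixed starting state there are at most $2^s$ final states. Thus the condition fails on that interval with probability at most $1/(16hT)$. There are fewer than $2T$ intervals, so a run is irregular with probability at most $1/(8h)$.

By Lemma 3.4, for each rival $j$, with probability at least $1/(8h)$ a run is regular and takes a passage $e$ with $j\in B_e$. Among $\lceil8h\ln m\rceil$ independent runs, no run has this property with probability at most $1/m$. There are only $m-1$ rivals. Hence we can fix at most $\lceil8h\ln m\rceil$ regular runs such that the sets $B_e$, for their passages $e$, cover all rivals.

Take one of these passages $e$, over an interval $I$, with $B_e\ne\emptyset$. By Lemma 3.3, the function $2h\,y_e$ satisfies the hypotheses of Lemma 2.3 for $B_e$, with
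$$a=8h|I|,\qquad b=4h\big(2s+\log(16hT)\big).$$
Here $8b\ell=O(\lambda^2(s+\lambda))$. For every $k\ge8b\ell$ we get $t_k(i,B_e)\le32h\ell|I|$. The intervals of one run have total length $hT$, and therefore
$$\tau_k(i)\le\lceil8h\ln m\rceil\cdot32h\ell\cdot hT=O(\lambda^5T_0).\qquad\square$$

## 4 Preset Learning and Fastest Learning

We turn to the second part of Theorem 1.5. Fix $k$ and an optimal plan for every index. Our learner is preset in a broad sense: it is supplied with these plans in advance, instead of with lists of DFTTs.

To eliminate one group $B$ it uses the *selective rule*, a threshold form of the greedy algorithm that is familiar from streaming set cover (see, e.g., Chakrabarti & Wirth, 2016):

> Start with $R=B$. On reading $x$, if $g_R(x)>0$, store $x$ and replace $R$ by $R-El(x)$. Otherwise ignore $x$.

Each stored example multiplies $|R|$ by at most $1-1/(2k)$. The rule therefore stores at most $1+2k\ln m$ examples, and together with $B$ they determine $R$.

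The learner does not know whose plan to follow, and trying all plans would cost a factor of $m$ in time. We avoid this by following a plan whose *failure* discredits a third of the remaining candidates. Only $O(\log m)$ failures then need to be remembered. This bookkeeping follows the halving algorithm (Littlestone, 1988) and its use for saving memory by Steinhardt, Valiant & Wager (2016).

### 4.1 The Learner

Put $\theta=\lceil6\ln(2m)\rceil$. An *attempt with budget $T$* starts with the set of candidates $V=\{j\mid\tau_k(j)\le T\}$. It performs the following *round* repeatedly, until it answers or $V$ is empty.

1. Let $F$ be the set of elements of $U$ that belong to $S_j$ for fewer than half of the $j\in V$. Read $4\theta T$ examples. If some $x\in F$ appears, replace $V$ by $\{j\in V\mid x\in S_j\}$ and end the round at once.

2. Otherwise let $V'=\{j\in V\mid\mu_j(F)\le1/(4T)\}$. If $V'$ is empty, set $V=\emptyset$ and end the round. If not, let the *pivot* $p$ be the least member of $V'$ that maximizes $w(S_p)$.

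3. Go through the groups $B$ of the plan for $p$. For each group, apply the selective rule until $R$ is empty, but to at most $M=\lceil16\theta\,t_k(p,B)\rceil$ examples. When $R$ becomes empty, discard the stored examples and go on to the next group. If all groups are eliminated, answer $p$.

4. If a group is not eliminated in time, let $R_t$ be the value of $R$ just before the $t$-th example read for this group, and put $G=\sum_{t=1}^Mg_{R_t}$. Replace $V$ by $\{j\in V'\mid\mu_j[G]<\theta\}$ and end the round.

The learner makes attempts with budgets $1,2,4,\dots$, up to the first power of two that is at least $N^2$. It then repeats that last budget until it answers.

This learner is conclusive. It answers $p$ only after every rival of $p$ in the whole class has been eliminated by an example that was actually read. The set $V$, from which the true index may occasionally be lost, serves only to choose pivots.

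### 4.2 Time and Memory

**Lemma 4.1.** *A round that does not end in an answer leaves at most $2|V|/3$ candidates.*

*Proof.* This is clear for rounds ending in step 1 or step 2. Suppose the round ends in step 4 on a group $B$. Write $t_B=t_k(p,B)$, and note that $t_B\le\tau_k(p)\le T$.

Each $R_t$ is a nonempty subset of $B$, so Lemma 2.2 gives $\mu_p[G]\ge M/(2t_B)$. Since $G\le M$ and $p\in V'$, the elements of $F$ contribute at most $M/(4T)\le M/(4t_B)$ to this expectation. Thus
$$\Gamma:=\sum_{x\in S_p-F}w(x)G(x)\ \ge\ \frac{w(S_p)\,M}{4t_B}\ \ge\ 4\theta\,w(S_p).$$
For $j\in V$, let $\Gamma_j$ be the part of this sum that comes from elements of $S_j$. Then $0\le\Gamma_j\le\Gamma$. Every element outside $F$ lies in at least half of the candidate languages, so the average of $\Gamma_j$ over $V$ is at least $\Gamma/2$. It follows that at least a third of the $j\in V$ have $\Gamma_j\ge\Gamma/4$.

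Each such $j$ is removed. This is immediate if $j\notin V'$. If $j\in V'$, then $w(S_j)\le w(S_p)$, and so
$$\mu_j[G]\ge\Gamma_j/w(S_j)\ge\theta.\qquad\square$$

An attempt therefore has $O(\log m)$ rounds, and in any case at most $m$.

**Lemma 4.2.** *On the random text for $S_i$, an attempt with budget $T\ge\tau_k(i)$ answers with probability at least $3/4$.*

*Proof.* Initially $i\in V$. If $i$ is never removed, then $V$ never becomes empty, and by Lemma 4.1 the attempt answers. We bound the probability that $i$ is removed in a given round, conditionally on everything before that round.

Step 1 never removes $i$. The index $i$ is missing from $V'$ only if $\mu_i(F)>1/(4T)$ and no element of $F$ occurred among $4\theta T$ examples. This has probability at most $\exp(-\theta)$.

Consider next the work on one group, conditionally on everything before it. Let $X_1,X_2,\dots$ be the examples read from that moment on, and put $R_t=\emptyset$ after the group has been eliminated. For $0\le z\le1$ we have $\exp(-z)\le1-z/2$. Since $R_t$ is determined before $X_t$ is drawn,
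$$\mathbb E\big[\exp(-g_{R_t}(X_t))\mid X_1,\dots,X_{t-1}\big]\le\exp(-\mu_i[g_{R_t}]/2).$$
By induction on the number of terms, the random variable
$$W=\exp\Big(\sum_{t=1}^M\big(\tfrac12\mu_i[g_{R_t}]-g_{R_t}(X_t)\big)\Big)$$
has expectation at most $1$.

If the group is not eliminated in time, the surviving fraction $\prod_t(1-g_{R_t}(X_t))$ is at least $1/m$. Hence $\sum_tg_{R_t}(X_t)\le\ln m$. If in addition $\mu_i[G]\ge\theta$, then $W\ge\exp(\theta/2)/m$. By Markov's inequality, the two events occur together with probability at most $m\exp(-\theta/2)$.

There are at most $m$ rounds, and fewer than $m$ groups in each. The total probability of removing $i$ is at most $2m^3\exp(-\theta/2)\le1/4$. □

*Proof of Theorem 1.5, part 2.* Since every $t_k(p,B)$ is at least $1$, a round reads at most
$$4\theta T+\sum_B\lceil16\theta\,t_k(p,B)\rceil\le21\theta T$$
examples. An attempt therefore reads $O(\lambda^2T)$ examples.

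Let $T^*$ be the first budget that is at least $\tau_k(i)$. By (1) it exists and $T^*<2\tau_k(i)$. The earlier attempts together read $O(\lambda^2T^*)$ examples. Number the remaining attempts $n=0,1,2,\dots$. Attempt $n$ has budget at most $2^nT^*$, and by Lemma 4.2 it is reached with probability at most $4^{-n}$. The expected time is thus $O(\lambda^2\tau_k(i))$.

For memory, the learner keeps the budget and one record for each completed round of the current attempt. A round ending in step 1 is recorded by the element $x$. A round ending in step 4 is recorded by the number of the group and the stored examples, with their positions. These records determine the successive sets $V$, and hence $F$, $V'$ and $p$. The current round needs one further partial record and a few counters.

Every element, index, position and counter takes $O(\lambda)$ bits. There are $O(\lambda)$ records with $O(k\lambda)$ entries each, giving $O(\lambda^3k)$ bits in all. The moves are deterministic and use no external clock. □

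Combining the two parts of Theorem 1.5 answers our second question.

**Corollary 4.3.** *For every $s$ there is a conclusive automaton with $O(\lambda^5(s+\lambda))$ bits that has the following property. On every $S_i$, its expected time is at most $O(\lambda^7)$ times that of any conclusive learner with $s$ bits.*

The competing learner may be randomized, may use a free clock, and may be chosen separately for each $i$. Up to these factors, then, a fastest learner exists for every amount of memory, and discovering the language costs no more than verifying it.

## 5 Certainty and Belief

We now compute the trade-off for an explicit class. Let $1\le r\le d$, and give the elements of $U=\mathbb F_2^d\times\{0,1\}$ unit weights. The class $\mathcal A_{d,r}$ consists of the graph $S_1$ of the zero function and the graphs of the indicator functions of all affine subspaces of codimension $r$. Here $m\le2^{r(d+1)}+1$, so $\lambda=O(rd)$.

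**Theorem 5.1.** *In the class $\mathcal A_{d,r}$:*

1. *if $k\ge8\ell\,2^r$, then $\tau_k(i)\le4\ell\,2^r$ for every $i$;*
2. *if $k\le2^r/4$, then $\tau_k(1)\ge 2^{d+r}/(16k)$ and $\tau_k(1)=O(\lambda^2\,2^{d+r}/k)$.*

*Proof.* Put $\delta=2^{-r}$. Two distinct affine subspaces of the same size share at most half of their points. Hence any two functions in the class disagree on at least a fraction $\delta$ of the domain. Lemma 2.3, applied to $y=\mu_i/\delta$ and the group of all rivals, gives part 1.

In particular, $S_1$ has a DFTT with $O(\ell\,2^r)$ elements. For $k\le2^r/4$, divide it into $O(\ell\,2^r/k)$ pieces of size at most $k$, and assign each rival to a piece that eliminates it. The expected time until a whole piece has appeared is at most $2^d(1+\ln k)$. This gives the upper bound in part 2.

For the lower bound we use Theorem 2.4. Identify $S_1$ with $\mathbb F_2^d$, and each rival with its subspace. A point then eliminates exactly the subspaces that contain it. Let $B$ contain a fraction $\beta>0$ of the rivals, and put
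$$A=\{x\in S_1\mid g_B(x)>0\},\qquad\Phi=\sum_{x\in A}g_B(x).$$
We claim that $\beta\Phi\le8k\delta$. We may assume $A\ne\emptyset$. Then $\Phi\ge|A|/(2k)\ge2\delta|A|$.

Let $J$ be a uniformly random rival and $Z=|A\cap J|$. Each point lies in $J$ with probability $\delta$. Two distinct points both lie in $J$ with probability $\delta(\delta2^d-1)/(2^d-1)\le\delta^2$. Hence $Z$ has mean $\delta|A|$ and variance at most $\delta|A|$. Given $J\in B$, its mean is $\Phi$. Therefore
$$\delta|A|\ \ge\ \beta\,(\Phi-\delta|A|)^2\ \ge\ \frac{\beta\Phi^2}4\ \ge\ \frac{\beta\Phi|A|}{8k},$$
which proves the claim.

It follows that $\rho_k(1,B)=(m-1)\beta\Phi/2^d\le8k\delta(m-1)/2^d$ for every $B$. Taking $V$ to be the set of all rivals, we get $\eta_k(1)\ge2^{d+r}/(8k)$. □

For $r=d$, Theorems 1.5 and 5.1 recover the coupon collector bound of Raz & Zhan (2020), with a loss of logarithmic factors. For small $r$ the behaviour is quite different. As the memory falls from somewhat above $2^r$ to somewhat below it, the time jumps from about $2^r$ to about $2^d$. A learner that is content with a probably correct belief is not affected.

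**Corollary 5.2.** *Fix an integer $a\ge2$ and let $r=\lceil(a+8)\log d\rceil$. For all sufficiently large $d$, the class $\mathcal A_{d,r}$ has the following properties.*

1. *A conclusive learner identifies every language with memory and expected time polynomial in $d$.*
2. *A learner that may err with probability $1/100$ identifies every language with $O(d^2)$ bits and polynomially many examples.*
3. *Every conclusive learner with $d^a$ bits has expected time at least $2^d$ on $S_1$.*

*Proof.* The first claim follows from part 1 of Theorem 5.1 and part 2 of Theorem 1.5.

For the second, store an affine basis of the points seen with label $1$. After $200(d+1)2^r$ examples, answer with their affine hull if it has codimension $r$, and with the zero function otherwise. This uses $O(d^2)$ bits and is always correct on $S_1$. On any other target, each example enlarges an incomplete hull with probability at least $2^{-r-1}$. At most $d+1$ enlargements are needed, so Markov's inequality bounds the error by $1/100$.

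For the third, we allow constants to depend on $a$. We have $\lambda=O(d\log d)$, so
$$k=\lceil c\lambda^2(d^a+\lambda)\rceil=O(d^{a+2}\log^2d),$$
and $k\le2^r/4$ for large $d$. By Theorems 1.5 and 5.1, the expected time is at least
$$\frac{2^{d+r}}{16k\,c\lambda^5}\ \ge\ 2^d\cdot\frac{d^{a+8}}{O(d^{a+7}\log^7d)}\ \ge\ 2^d.\qquad\square$$

## 6 Arbitrary Texts and Minimal-Size DFTTs

The learner of Section 4 is never wrong on any text, and it answers with probability one on random texts. It need not answer on a text that never repeats evidence it has ignored. If we require an answer on *every* text for $S_i$, then dividing the rivals into groups no longer helps, and the minimal-size DFTT determines the memory.

**Theorem 6.1.** *Let $\kappa$ be the cardinality of a minimal-size DFTT of $S_i$. Let $s$ be the least number of bits of a conclusive automaton that answers on every text for $S_i$. Then*
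$$s\le\kappa\le(s+1)(1+\log|S_i|).$$

*Proof.* An automaton can record which elements of a fixed DFTT have appeared, and answer when all have. Thus $s\le\kappa$.

For the other inequality, take such an automaton with $s$ bits. For a state $q$, let $A(q)$ be the set of elements that occur in some sequence over $S_i$ leading from $q$ back to $q$. By concatenation, a single such loop contains all of $A(q)$.

*Claim.* For every state $q$ and every nonempty $Y\subseteq S_i$, there are a set $Z\subseteq Y$ with $1\le|Z|\le s+1$ and a state $q'$ such that $q'$ is reachable from $q$ using only elements of $Z$, and $|A(q')\cap Y|>|Y|/2$.

We use the counting argument of Occam's razor (Blumer et al., 1987). Call a state $u$ *poor* if $|A(u)\cap Y|\le|Y|/2$. Form $Z$ by $s+1$ independent uniform draws from $Y$. For each poor $u$, the probability that $Z\subseteq A(u)$ is at most $2^{-s-1}$. We can therefore fix $Z$ so that this inclusion holds for no poor state.

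Consider the graph of moves on elements of $Z$. From $q$ we can reach a state $q'$ in a strongly connected component that no such move leaves. Every element of $Z$ then lies on a loop at $q'$. Hence $Z\subseteq A(q')$, so $q'$ is not poor. This proves the claim.

Apply the claim to the initial state and $Y=S_i$. Continue from $q'$ with $Y-A(q')$, and so on. After at most $1+\log|S_i|$ applications, $Y$ is empty. Let $D$ be the union of the sets $Z$, and let $\sigma$ be the sequence over $D$ obtained by joining the paths. Then $|D|\le(s+1)(1+\log|S_i|)$.

At each selected state $q'$, insert a loop containing all of $A(q')$. The resulting sequence $\sigma'$ contains every element of $S_i$ and leads to the same state as $\sigma$. Choose $x\in D$. Then $\sigma'xxx\cdots$ is a text for $S_i$, so the automaton answers $i$ on it. It consequently also answers $i$ on $\sigma xxx\cdots$, which uses only elements of $D$. Since the automaton is conclusive, no $S_j$ with $j\ne i$ contains $D$. Thus $D$ is a DFTT. □

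This makes precise the remark from which we started, as long as one language is concerned. For a whole class the situation is different, since on arbitrary texts discovery can cost much more than verification.

**Example 6.2.** Let $n\ge2$. Take distinct elements $a_{j,0}$, $a_{j,1}$ and $c_j$ for $1\le j\le n$. For $e\in\{0,1\}$ define
$$S_{j,e}=\{c_j,a_{j,e}\}\cup\{a_{j',0},a_{j',1}\mid j'\ne j\}.$$
Each of these $2n$ languages has the two-element DFTT $\{c_j,a_{j,e}\}$. Nevertheless, an automaton that identifies all of them on all texts needs at least $n$ bits.

To see this, consider the $2^n$ sequences $a_{1,z_1},\dots,a_{n,z_n}$ with $z\in\{0,1\}^n$. Suppose two of them lead to the same state and differ in position $j$. Continue both with all $a_{j',0},a_{j',1}$ for $j'\ne j$, followed by $c_j$ forever. We obtain a text for $S_{j,0}$ and a text for $S_{j,1}$ on which the automaton cannot give different answers.

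## 7 Conclusions and Perspectives

We have characterized the trade-off between time and memory in conclusive update from random texts, for every finitely identifiable finite class of finite languages. It is governed by $\tau_k$, the cost of eliminating the rivals group by group with DFTTs of size at most $k$. Equivalently, up to logarithmic factors, it is governed by the formula $\eta_k$ in eliminative powers. Every conclusive learner yields a plan, and a single automaton supplied with optimal plans is nearly as fast on every language as any learner with comparable memory. In epistemic terms, Corollary 5.2 shows that an agent can have ample memory for a reliable true belief, and still need exponentially more announcements to reach irrevocable knowledge.

Three questions remain. First, our bounds lose powers of $\lambda$. They are informative when the memory is large compared with the length of a hypothesis and an example, and they do not recover quadratic bounds such as that of Raz (2016). It would be interesting to cover both ranges with one quantity. Second, we have treated plans as given. Finding a good plan is a natural task for a teacher, and we do not know how well it can be approximated in polynomial time. Third, the memory needed to identify a whole class on arbitrary texts is still to be characterized. Example 6.2 shows that the sizes of the DFTTs alone do not determine it.

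## References

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, 24, 377–380.

Chakrabarti, A., & Wirth, A. (2016). Incidence geometries and the pass complexity of semi-streaming set cover. *SODA 2016*.

Dinur, I. (2023). Time-space lower bounds for bounded-error computation in the random-query model. ECCC TR23-084.

Flammarion, N., Pabbaraju, C., Papazov, H., Stouras, M., & Svensson, O. (2026). Space-efficient language generation in the limit. arXiv:2606.25777.

Garg, S., Raz, R., & Tal, A. (2018). Extractor-based time-space lower bounds for learning. *STOC 2018*.

Gierasimczuk, N. (2010). *Knowing One's Limits: Logical Analysis of Inductive Inference*. PhD thesis, Universiteit van Amsterdam.

Gierasimczuk, N., & de Jongh, D. (2013). On the complexity of conclusive update. *The Computer Journal*, 56(3), 365–377.

Goldman, S. A., & Kearns, M. J. (1995). On the complexity of teaching. *Journal of Computer and System Sciences*, 50, 20–31.

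Gonen, A., Lovett, S., & Moshkovitz, M. (2020). Towards a combinatorial characterization of bounded memory learning. arXiv:2002.03123.

Hopkins, M., Kane, D., Lovett, S., & Moshkovitz, M. (2021). Bounded memory active learning through enriched queries. arXiv:2102.05047.

Kleinberg, J., Mehrotra, A., Saberi, A., & Velegkas, G. (2026). On language generation in the limit with bounded memory. arXiv:2605.30324.

Lange, S., & Zeugmann, T. (1992). Types of monotonic language learning and their characterization. *COLT 1992*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 285–318.

Mukouchi, Y. (1992). Characterization of finite identification. *Analogical and Inductive Inference (AII 1992)*.

Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS 2016*.

Raz, R., & Zhan, W. (2020). The random-query model and the memory-bounded coupon collector. *ITCS 2020*, 20:1–20:11.

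Steinhardt, J., Valiant, G., & Wager, S. (2016). Memory, communication, and statistical queries. *COLT 2016*.

Unruh, D. (2007). Random oracles and auxiliary input. *CRYPTO 2007*.
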